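\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\hMaj}{\widehat{\mathrm{Maj}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\avg}{avg}

\title{Learning deep compositions of diverse features: exact recovery and tight computational complexity for random binary networks}
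\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a random fully connected network of width $d$ and depth $L$, with binary weights, sign activations and a scalar linear readout, from uniformly random examples. For $L=1$ the target is a sum of $d$ nearly orthogonal ridge functions. For every $L\le d^{1/40}$ we give an algorithm that recovers \emph{all weights of all layers exactly}, using $(\pi/2)^L d^{O(1)}$ samples and time, where the exponent of $d$ does not depend on $L$. In particular, random networks of logarithmic depth are learnable in polynomial time. We also prove that a statistical query (SQ) learner making $Q$ queries of tolerance $\tau$ needs $Q/\tau^2\gtrsim(\pi/2)^L/d$ to beat the zero predictor. Each additional layer therefore multiplies the SQ complexity by $\pi/2$, up to an overall polynomial factor, and $L\asymp\log d$ is the threshold for efficient SQ learning, although polynomially many samples suffice statistically.
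\end{abstract}

\section{Introduction}

Our subject is the cost of learning a deep network from random examples. We observe independent pairs $(x,y)$, where $x$ is uniform on $\{\pm1\}^d$, $y$ is a noisy evaluation of $f_*(x)$, and
\begin{equation}\label{eq:model}
f_*(x)=\frac1{\sqrt d}\sum_{i=1}^d a_i h^L_i(x),\qquad h^\ell(x)=\sgn\big(W^\ell h^{\ell-1}(x)\big),\qquad h^0(x)=x .
\end{equation}
The matrices $W^1,\dots,W^L$ and the vector $a$ have independent random signs. We want to find all of them. Three lines of work lead to this problem.

\begin{itemize}[leftmargin=*]
\item \textbf{Sums of diverse features.} For $L=1$, \eqref{eq:model} is a sum of a diverging number of ridge functions with nearly orthogonal directions. Oko, Song, Suzuki and Wu \cite{OSSW24} studied this structure, with Gaussian inputs and polynomial links, as a model of a network that contains many localized skills. They showed that the individual directions can be found efficiently, and they proposed going beyond two-layer architectures. In a deep target the features are mixed repeatedly before they reach the label, and it is unclear whether they can still be isolated.
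\item \textbf{Average-case learnability.} Networks with two hidden layers are already hard to learn in the worst case, under cryptographic assumptions \cite{DV21,CGKM22}. Random weights are the basic model of a typical network. The known algorithm for random networks of constant depth reaches error $\epsilon$ in time $d^{\mathrm{poly}(1/\epsilon)}$ \cite{DSV23}. It fits a polynomial and does not find the hidden features.
\item \textbf{Depth as a source of hardness.} The SQ complexity of random networks grows at least exponentially with depth \cite{DGKP20,AAK21}. To our knowledge, no algorithm has come close to these bounds. They leave open whether efficient learning ends at logarithmic depth or much earlier.
\end{itemize}

This raises two questions.
\begin{enumerate}[leftmargin=*]
\item Can the hidden layers of a dense random network be recovered efficiently, even when the depth grows with the dimension?
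\item What is the computational price of one more layer?
\end{enumerate}

\subsection{Our Contributions}

We answer both questions for the model \eqref{eq:model}, for all $L\le d^{1/40}$; see Table~\ref{tab}.

\begin{itemize}[leftmargin=*]
\item Section~\ref{sec:alg} gives a layer-wise spectral algorithm that recovers the network exactly, with $(\pi/2)^Ld^{O(1)}$ samples and time. It uses only random examples with scalar labels. The main technical step is to describe the low-degree moments of the network to a precision that is small \emph{relative to} their exponentially decaying size, with constants that do not deteriorate with depth.
\item Section~\ref{sec:sq} proves that general SQ learners need $Q/\tau^2\gtrsim(\pi/2)^L/d$. The base of the exponential in our algorithm is thus optimal among such learners.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\toprule
Samples, unlimited computation & SQ lower bound on $Q/\tau^2$ & Samples and time, exact recovery\\
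Section~\ref{sec:gap} & Theorem~\ref{thm:sq} & Theorem~\ref{thm:main}\\
\midrule
$\mathrm{poly}(d,L)$ & $(\pi/2)^L/d$ & $(\pi/2)^L d^{O(1)}$\\
\bottomrule
\end{tabular}
\caption{Complexity of learning \eqref{eq:model}. The first two columns refer to constant prediction error.}
\label{tab}
\end{table}

\subsection{Related Works}

\paragraph{Learning shallow and deep networks.} Networks with one wide hidden layer can be learned by tensor methods \cite{JSA15} or gradient descent \cite{OSSW24,RNWL25} when the directions are well separated. Positive ReLU combinations need no separation \cite{Zhe26,DDWZ26}. Guarantees for deeper networks have exponential dependence on the size \cite{CKM21}, recover only the lowest layer and assume high thresholds \cite{GP19}, assume a special hierarchical structure \cite{AL23}, or use chosen inputs \cite{FFKR23,TCDF26}. Arora et al.\ \cite{ABGM14} learn random deep networks layer by layer, but their networks are sparse and generative. Random teachers of proportional width, including ones with binary weights, have been analyzed by methods of statistical physics \cite{BCN25a,BCN25b}. The closest algorithmic result is \cite{DSV23}. It treats Gaussian weights, Lipschitz activations and general input distributions, so its setting and ours are not nested.

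\paragraph{Statistical query lower bounds.} In the SQ model \cite{Kea98}, Das et al.\ \cite{DGKP20} proved an $e^{\Omega(L)}$ bound for sign networks with Gaussian weights, and Agarwal et al.\ \cite{AAK21} extended it to other activations. Their mechanism, the decorrelation of two inputs as they pass through the layers (see also \cite{JSZ23}), underlies Theorem~\ref{thm:sq} too. Our addition there is the sharp rate at finite width.

\paragraph{Techniques.} Expanding a layered Boolean map into trails that are orthogonal under random signs is the linear hull principle of cryptanalysis \cite{Nyb94}. Spectral truncation followed by a random contraction comes from robust tensor decomposition \cite{MSS16,SS17,HSS19}. Deeper neurons appear in derivative tensors as additional rank-one components, called entangled weights in \cite{FFKR23}. Our test for rejecting them uses the argument behind the theorem of Friedgut, Kalai and Naor \cite{FKN02}.

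\section{Problem Setting}

\paragraph{Notations.} Put $\lambda=2/\pi$. The letters $C,c$ denote positive constants that do not depend on $d$, $L$ or the layer, and $\tO$ also hides a fixed power of $\log d$. We always assume that $d$ is large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $d^{-\omega(1)}$; such events can be intersected over polynomially many indices. For $S\subseteq[d]$ let $\chi_S(x)=x_S=\prod_{j\in S}x_j$, and let $\hat F(S)$ be the Fourier coefficient of $F:\{\pm1\}^d\to\R$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a tensor $X$, let $X_{(p)}$ be its flattening with rows indexed by mode $p$, and put $\|X\|_\flat=\max_p\|X_{(p)}\|$. The expression $X(u,v,\dots)$ contracts the listed vectors or tensors and leaves the other modes free. A vector $u_p$ is contracted in mode $p$, and $u_M=\bigotimes_{p\in M}u_p$.

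\subsection{Assumptions on Target Function}

\begin{assumption}[Random binary network]\label{ass}
The width $d$ is odd and $1\le L\le d^{1/40}$. The entries of $W^1,\dots,W^L\in\{\pm d^{-1/2}\}^{d\times d}$ and $a\in\{\pm1\}^d$ are independent and uniform. Examples satisfy $x\sim\mathrm{Unif}\{\pm1\}^d$ and $y=f_*(x)+\mathcal N(0,\varsigma^2)$, with $f_*$ as in \eqref{eq:model}.
\end{assumption}

\begin{remark}
Odd width excludes ties, so every neuron is a majority gate. Permuting or negating the neurons of a layer, with the matching change in the next layer, does not change $f_*$. Recovery is understood up to these symmetries. A layer is in \emph{normal form} if its rows begin with a positive entry and are sorted lexicographically.
\end{remark}

\section{Complexity of Layer-wise Recovery}\label{sec:alg}

\paragraph{Instruments.} Suppose the layers below $\ell$ are known. We can then compute the input $h^{\ell-1}(x)$ of layer $\ell$, but its coordinates are dependent. We therefore correlate the label with substitutes for them. Let $\Maj^{=D}$ be the degree-$D$ part of the majority function on $d$ bits, with $D=55$. Let $\omega_j^\ell\in\{\pm1\}^d$ be row $j$ of $\sqrt d\,W^\ell$, and let $\odot$ be the entrywise product. Define
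\[
\phi=\Maj^{=D}/\|\Maj^{=D}\|_{L^2}^2,\qquad H^\ell_j(x)=\phi\big(\omega^\ell_j\odot h^{\ell-1}(x)\big),\qquad H^0(x)=x .
\]
The \emph{instrument} $H_j^\ell$ has inner product close to one with $h_j^\ell$ and is almost orthogonal to the other neurons of that layer.

\paragraph{Moment tensors.} In round $\ell$ we compute the empirical means of $yH^{\ell-1}_S$ for all $|S|=7$. A partition $[d]=I_1\cup\dots\cup I_7$ arranges those with one index in each block into a tensor in $\R^{I_1}\otimes\dots\otimes\R^{I_7}$. We use a balanced partition, which gives a tensor $T$, and a partition with six blocks of size $\lfloor\gamma d\rfloor$ and a large seventh block, which gives a tensor $T'$. A sign vector $u\in\{\pm1\}^d$ is identified with the tuple $(u_1,\dots,u_7)$ of its blocks, each scaled to unit length. A single neuron contributes to these tensors at the scale
\[
\delta=\delta_\ell=\lambda^{(L-\ell)/2}/\sqrt d .
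\]
For each mode $m$ fix a set $M=M(m)$ of four other modes and an element $p=p(m)\in M$. For a tensor $X$ define
\begin{equation}\label{eq:r}
r_m(X,u)=X(u_M,Z),\qquad Z=X(u_M,u_m)/\|X(u_M,u_m)\|_F ,
\end{equation}
with $r_m=0$ if the denominator vanishes.

\paragraph{Subroutines.} Below, $\eta_0$ and $\gamma$ are small absolute constants.
\begin{itemize}[leftmargin=*]
\item \textsc{Search}. For each $\sigma\in\{\delta,2\delta,4\delta,\dots\}$ with $\sigma\le d\delta$, let $\Pi_m$ project onto the eigenvectors of $T_{(m)}T_{(m)}^\top$ with eigenvalue at most $\sigma^2$. For each $m$, draw $d^C$ standard Gaussian tensors $g$ on the five modes other than $m$ and $p$. Record both signs of the top left singular vector of each $\Pi_mT(g)\Pi_p$. Return all tuples consisting of one recorded vector per mode.
\item \textsc{Refine}$(u)$. Set $\eta=\eta_0$. While $\eta>d^{-1/8}$, update all modes $m$ in parallel as follows and then halve $\eta$. Let $z_p$ minimize $\|T(z_p)\|_F$ subject to $\|z_p-u_p\|\le\eta$. Replace $u_m$ by the top left singular vector of $T(z_p,u_{M\setminus\{p\}})_{(m)}$, with the sign closer to $u_m$. After the loop, return the sign vector with blocks $\sgn r_m(T,u)$.
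\item \textsc{Verify}$(u)$. Using the unbalanced partition, let $r=r_7(T',u)$. Accept if $\|r\|\ge\delta/\log d$ and $\big\|r/\|r\|-u_7\big\|\le\gamma$.
\end{itemize}

\begin{algorithm}[h]
\caption{Layer-wise recovery of a random binary network}\label{alg}
\KwIn{Depth $L$ and $n$ examples.}
\For{$\ell=1,\dots,L$}{
Compute $H^{\ell-1}$ from the layers already recovered, and form $T$ and $T'$\;
Apply \textsc{Refine} to every tuple returned by \textsc{Search}\;
Keep the sign vectors accepted by \textsc{Verify}, and apply \textsc{Refine} to each of them again\;
Remove duplicates up to sign, and let the remaining vectors, in normal form, be the rows of $\sqrt d\,\hat W^\ell$\;
}
Let $\hat a_i$ be the sign of the empirical mean of $yH^L_i$\;
\KwOut{$\hat W^1,\dots,\hat W^L,\hat a$.}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds under Assumption~\ref{ass}. Given $n\ge(1+\varsigma^2)(\pi/2)^Ld^{C}$ examples, Algorithm~\ref{alg} runs in time $n\,d^{O(1)}$. With probability $1-o_d(1)$ over the network, the examples and the algorithm, it returns $W^1,\dots,W^L,a$ exactly, up to permutations and negations of the hidden neurons.
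\end{theorem}

Time is counted in arithmetic operations. The numerical steps are singular value decompositions and convex quadratic minimization over a ball, and inverse polynomial relative precision suffices for them. Three features of the theorem deserve comment.
\begin{itemize}[leftmargin=*]
\item \textbf{Dependence on depth.} For every fixed $b$, depth $b\log d$ is learnable in polynomial time. Losing a factor $d^c$ per layer would give only $d^{O(L)}$. Losing any constant factor per layer would miss the lower bound.
\item \textbf{Exactness.} Flipping one neuron typically flips about $d^{1/2}$ neurons in the next layer, $d^{3/4}$ in the one after it, and so on. We therefore find every neuron exactly, including those whose linear effect on the label is atypically small. No error is then passed to the next round.
\item \textbf{Comparison with polynomial regression.} By Lemma~\ref{lem:drift}, the expected Fourier weight of $f_*$ up to any fixed degree is at most $\lambda^Ld^{O(1)}$. When $L$ is a large multiple of $\log d$, polynomials of that degree predict almost nothing. Algorithm~\ref{alg} uses the low-degree weight only to locate the first layer.
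\end{itemize}

\subsection{Outline of Theoretical Analysis}

\subsubsection{Structure of the moment tensor}
Expanding every gate in the Fourier basis writes each moment as a sum over \emph{trails}, which record a set of neurons in each layer. The squared coefficients of the trails define a Markov chain on sets. The cheapest way for this chain to end in a small set is to remain a singleton for almost all of its steps, which has probability about $2/\pi$ per layer. This determines the rate in both of our theorems.

Keeping only trails through bounded sets replaces the layers above $\ell$ by a polynomial $A$ of bounded degree. Proposition~\ref{prop:structure} shows that
\[
T\approx\cB(W_1\,\cdot\,,\dots,W_7\,\cdot\,),
\]
where $W_p$ consists of the columns of $W^\ell$ in $I_p$, and $\cB$ is an explicit tensor built from $A$ and hence independent of $W^\ell$.

To control $A$ we cannot multiply operator norms, since that loses a constant per layer. We instead follow the covariance of a given linear statistic upward through the network. At each layer it is a U-statistic of $d$ independent rows, so it obeys a fixed linear recursion up to relative error $\tO(d^{-1/2})$. These errors add rather than multiply (Lemma~\ref{lem:avg}).

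\subsubsection{Recovery and verification of the neurons}
The tensor $T$ is not close to a sum of $d$ rank-one terms, because the deeper layers contribute a constant fraction of its norm. However, it has a simple form \emph{near each true row} (Lemma~\ref{lem:local}). After two modes are contracted with the row, the only significant direction in any further mode is that row. The signal that remains is at least of order $\delta$ for every neuron. This is why \eqref{eq:r} leaves two modes free: the linear coefficient of a neuron in $A$ can be tiny, but the total weight of its cubic coefficients concentrates. These local facts suffice for \textsc{Search} and \textsc{Refine} to list every row exactly.

The list may contain false candidates. A candidate accepted by \textsc{Verify} is close to $W_7^\top v$, where $v$ lies in a set of small Rademacher complexity that is independent of $W_7$. Uniformly over such a set, $W_7^\top v$ can resemble a sign vector only if $v$ is concentrated on one coordinate. Hence every accepted candidate is near a true row, and the second call to \textsc{Refine} returns that row.

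\section{Statistical Query Lower Bound}\label{sec:sq}

An SQ learner adaptively chooses functions $\psi:\{\pm1\}^d\times\R\to[-1,1]$ and receives $\E[\psi(x,y)]$ up to an error of at most $\tau$. Its computation is unrestricted, and its queries may transform the label arbitrarily.

\begin{theorem}\label{thm:sq}
Under Assumption~\ref{ass}, with any $\varsigma\ge0$, there is an oracle of tolerance $\tau$ such that every learner making $Q$ queries returns a function $\hat f$ with $\|\hat f-f_*\|_{L^2}^2\ge1-o_d(1)$, with probability at least
\[
1-\frac{Q\,d}{\tau^2}\Big(\frac2\pi\Big)^L-o_d(1).
\]
\end{theorem}

The zero predictor has error $1+o_d(1)$ with high probability. In the proof (Appendix~\ref{app:sq}), the oracle answers as if $x$ and $y$ were independent. Such answers reveal only the law of $y$, which is invariant under the symmetries of the cube. Averaging over these symmetries bounds the advantage of any query in terms of the same Markov chain as above.

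\subsection{Statistical-to-computational Gap}\label{sec:gap}
Algorithm~\ref{alg} uses the data only through $d^{O(1)}$ correlations, each to accuracy $\lambda^{L/2}d^{-O(1)}$. For $\varsigma=0$ the correlated functions are bounded by $d^{O(1)}$. The two theorems thus place the optimal value of $Q/\tau^2$ within a polynomial factor of $(\pi/2)^L$. In particular, \emph{polynomially many queries of inverse polynomial tolerance suffice if and only if $L=O(\log d)$}.

On the other hand, the class contains at most $2^{d^2L+d}$ functions, all bounded by $\sqrt d$. Exhaustive least squares therefore reaches error $\epsilon$ with $\mathrm{poly}(d,L,1/\epsilon,1+\varsigma)$ samples. The exponential cost of depth is purely computational.

\section{Conclusion and Future Directions}

The features of a random binary network remain individually recoverable after many layers of mixing, at a cost of $\pi/2$ per layer, and no SQ learner pays less.

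Several restrictions remain. Discrete weights are used to make each round exact and to reject false candidates, so Gaussian weights need a different argument. For another odd activation $\sigma$ with $\E\sigma(Z)^2=1$, $Z\sim\mathcal N(0,1)$, we expect the base to be $(\E Z\sigma(Z))^{-2}$, but we have not proved this. We use a linear readout, and a final majority gate would create product terms that our structure theorem does not cover. The exponent of $d$ is large and has not been optimized. Finally, our algorithm is spectral, and it is open whether gradient-based training attains the same rate.

\appendix

\section{Preliminaries}

Put $\zeta=\exp(-d^{1/3})$. Since $L\le d^{1/40}$, we have $\zeta\le\lambda^Ld^{-C}$ for every fixed $C$.

\subsection{Standard Inequalities}
\begin{enumerate}[label=(I\arabic*),leftmargin=*]
\item\label{bonami} A polynomial $X$ of degree $m$ in independent uniform signs, with coefficients in a Hilbert space, satisfies $\|X\|_{L^q}\le(q-1)^{m/2}\|X\|_{L^2}$ for $q\ge2$. The scalar case is in \cite[Ch.~9]{OD14}, and Minkowski's inequality extends it to Hilbert spaces.
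\item\label{hw} (Hanson--Wright \cite{Ver18}.) If $z$ has independent, centered, $C$-subgaussian entries of unit variance and $B$ is fixed, then $|z^\top Bz-\operatorname{tr}B|\le\tO(\|B\|_F)$ w.o.p. In particular, $\|Yz\|\le\tO(\|Y\|_F)$ w.o.p.\ for fixed $Y$.
\item\label{tropp} (\cite{Tro12}.) For independent uniform signs or standard Gaussians $z_i$ and fixed $d_1\times d_2$ matrices $X_i$, we have $\Prob(\|\sum z_iX_i\|\ge s)\le(d_1+d_2)e^{-s^2/2v}$, where $v=\max(\|\sum X_iX_i^\top\|,\|\sum X_i^\top X_i\|)$.
\item\label{ustat} A Hilbert-valued U-statistic $U$ of bounded order $b$ in $d$ i.i.d.\ variables, with kernel $Y$, satisfies $\|U-\E U\|_{L^q}\le C\sqrt{q/d}\,\|Y\|_{L^q}$ for $q\ge2$. Indeed, $U$ is an average of means of $\lfloor d/b\rfloor$ independent copies of $Y$ \cite{Hoe63}, and each mean is bounded by symmetrization and \ref{bonami}.
\end{enumerate}
We also use that $\|W^\ell\|\le C$ w.o.p.\ \cite{Ver18}.

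\subsection{The Majority Function}
We need the following facts from \cite[Sec.~5.3]{OD14}. The coefficient $\hMaj(R)$ depends only on $|R|$ and vanishes for even $|R|$. For fixed odd $m$, the number $\mu_m=d^{m/2}\hMaj([m])$ has a nonzero limit, and $\mu_1^2=\lambda+O(1/d)$. Also $|\hMaj(R)|=|\hMaj(R')|$ when $|R|+|R'|=d+1$, so that
\begin{equation}\label{eq:top}
\sum_{|R|\ge d-m}\hMaj(R)^2=O(1/d)\qquad\text{for fixed }m.
\end{equation}
For $s\in\{\pm1\}^d$ with coordinate mean $\bar s$, define
\[
\kappa(s)=\sum_R\hMaj(R)^2s_R=\E_\omega[\Maj(\omega)\Maj(\omega\odot s)] .
\]
We have $\kappa(s)=\Prob(|X|>|Y|)-\Prob(|X|<|Y|)$, where $X$ and $Y$ are the independent sums of $\omega_j$ over $s_j=1$ and $s_j=-1$. The Berry--Esseen theorem gives $\kappa(s)=\lambda\arcsin\bar s+O(d^{-1/2})$ for $|\bar s|\le1/2$. Hence
\begin{equation}\label{eq:kappa}
|\bar s|\le1.05\rho\ \Longrightarrow\ |\kappa(s)|\le0.7\rho,\qquad\text{whenever } d^{-1/2}\log d\le\rho\le d^{-1/8}.
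\end{equation}

\begin{lemma}\label{lem:overlap}
Let $x,x'$ be independent inputs and $s^\ell=h^\ell(x)\odot h^\ell(x')$. For $\rho$ as in \eqref{eq:kappa}, with probability at least $1-2(L+1)e^{-cd\rho^2}$ over the inputs and weights, $|\bar s^\ell|\le\rho$ and $|\kappa(s^\ell)|\le\rho$ for all $0\le\ell\le L$.
\end{lemma}
\begin{proof}
The coordinates of $s^0$ are independent uniform signs. Given the inputs and the first $\ell$ layers, the coordinates of $s^{\ell+1}$ are independent with mean $\kappa(s^\ell)$. Apply \eqref{eq:kappa} and Hoeffding's inequality at each layer.
\end{proof}

\subsection{Trails}
Let $\cM_\ell F=F(\sgn(W^\ell\,\cdot\,))$. Expanding each gate gives
\begin{equation}\label{eq:step}
\cM_\ell\chi_S=\sum_{\Gamma=(R_i)_{i\in S}}\Big(\prod_{i\in S}\hMaj(R_i)\Big)\,\omega^\Gamma\,\chi_{\partial\Gamma},\qquad\omega^\Gamma=\prod_{i\in S}\chi_{R_i}(\omega_i^\ell),
\end{equation}
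where $\partial\Gamma$ is the symmetric difference of the odd sets $R_i$. We call $\Gamma$ a \emph{step} from $S$ to $\partial\Gamma$, and a sequence of consecutive steps a \emph{trail}. Each $R_i$ is nonempty, so the monomial $\omega^\Gamma$ determines the step.

For fixed $F$, the function $\cM_{\ell+1}\cdots\cM_LF$ is therefore a sum over trails, and \emph{distinct trails carry orthonormal monomials in the weights}. Their squared coefficients are the path weights of a Markov chain $(S_t)$. It starts with weights $\hat F(S_0)^2$ and moves by drawing the $R_i$ independently with probabilities $\hMaj(R_i)^2$. The chain preserves the parity of $|S_t|$, and $\emptyset$ is absorbing. The endpoint of a step is uniform given its size.

\begin{lemma}\label{lem:drift}
Let $d^{-1/4}\le\rho\le d^{-1/8}$ and $\Psi_\rho(S)=\rho^{|S|}\one\{S\ne\emptyset\}$. For $t\le L$,
\[
\E[\Psi_\rho(S_t)\mid S_0]\le2\lambda^t\Psi_\rho(S_0)+\zeta,\qquad\E[\rho^{d-|S_1|}\mid S_0]\le\Psi_\rho(S_0)+\zeta .
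\]
\end{lemma}
\begin{proof}
The case $S_0=\emptyset$ is immediate, so let $b=|S_0|\ge1$. Let $s$ have independent sign coordinates of mean $\rho$. Then $\E\rho^{|S_1|}=\E\kappa(s)^b$ and $\E\rho^{d-|S_1|}=\E[s_{[d]}\kappa(s)^b]$. By \eqref{eq:kappa} and Hoeffding's inequality, both are at most $(0.7\rho)^b+2e^{-c\sqrt d}$. This proves the second claim.

For $b\ge2$ we have $0.7^b<\mu_1^2$. For $b=1$ we have directly $\E\rho^{|S_1|}\le\mu_1^2\rho+\rho^3$. Thus
$\E\Psi_\rho(S_1)\le(\mu_1^2+\rho^2)\Psi_\rho(S_0)+2e^{-c\sqrt d}$ in all cases. Iterate, and use $(\mu_1^2+\rho^2)^t\le2\lambda^t$.
\end{proof}

Call $R$ \emph{$m$-thin} if $\min(|R|,d-|R|)\le m$.

\begin{lemma}\label{lem:thin}
Fix $m$ and $b$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $R$ is uniform among the sets of a given size and is not $2m$-thin, then $\Prob(|R\triangle U|\le m)\le Cd^{-m}$ for every $U$.
\item Let $X=\sum_\Gamma x_\Gamma\omega^\Gamma$ have coefficients in a Hilbert space, involve $b$ fixed rows, and use only $m$-thin sets. Then $\|X\|_{L^q}\le Cq^{C}\|X\|_{L^2}$ for $q\ge2$.
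\end{enumerate}
\end{lemma}
\begin{proof}
In (i), there are $O(d^m)$ favorable sets among at least $\binom d{2m}$. In (ii), split $X$ into $2^b$ orthogonal parts according to which $R_i$ have size above $d/2$. Each part is a product of full-row parities times a polynomial of degree at most $bm$. Apply \ref{bonami}.
\end{proof}

\section{Proof of Layer-wise Recovery}

We analyze round $\ell$ with the true lower layers in normal form. Normalizing them applies a signed permutation to the columns of $W^\ell$, and this permutation depends only on the lower layers. Hence $W^\ell,\dots,W^L,a$ remain uniform and independent of the lower layers. Put $t=L-\ell$, so that $\delta^2=\lambda^t/d$. We also fix
\[
K=121,\qquad\varepsilon=d^{-1/7}.
\]

\subsection{Instruments}

For a layer $0\le k\le L$ let $V(S',S)=\E_x[h^k_{S'}H^k_S]$. We state the next lemma before normalization. We use its conclusions only through maxima and permutation-invariant averages, which normalization does not change.

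\begin{lemma}\label{lem:instr}
Let $|S|\in\{1,7\}$ and let $|S'|$ be odd.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\E V(S',S)^2\le C(\rho^{|S'|-7}+\zeta)$, where $\rho=d^{-1/4}$.
\item If $|S'|\le K$ and $S\not\subseteq S'$, then $\E V(S',S)^2\le\tO(d^{-13.5})$.
\item With probability $1-\tO(d^{-1/30})$, we have $|V(S',S)-\one\{S'=S\}|\le d^{-0.48}$ for all $S\subseteq S'$ with $|S'|\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k=0$, $V$ is the identity. Let $k\ge1$ and $g=h^{k-1}$. Then $V=\E_x\prod_{j\in S\cup S'}\psi_j(\omega_j^k\odot g)$ with $\psi_j\in\{\Maj,\phi,\phi\Maj\}$. These functions are symmetric and have bounded $L^2$ norm. Averaging over the rows gives
\[
\E V^2=\E\prod_j\sum_R\hat\psi_j(R)^2s^{k-1}_R .
\]
The factors with $j\notin S$ equal $\kappa(s^{k-1})$, and the others are bounded. Lemma~\ref{lem:overlap} gives (i).

Now let $|S'|\le K$ and expand
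\[
V=\sum_{\Gamma=(R_j)}\Big(\prod_j\hat\psi_j(R_j)\Big)\omega^\Gamma\,\pi(\partial\Gamma),\qquad\pi(R)=\E_x[g_R].
\]
The terms are orthogonal given the lower layers. For nonempty $R$, we have $\pi(R)=0$ if $k=1$, and $\E\pi(R)^2=\E\kappa(s^{k-2})^{|R|}$ otherwise. By Lemma~\ref{lem:overlap},
\begin{equation}\label{eq:pi}
\E\pi(R)^2\le\tO(d^{-m/2})\qquad\text{if }|R|\ge m,\text{ for each fixed }m .
\end{equation}
Together with Lemma~\ref{lem:thin}(i), this shows that the terms in which some $R_j$ is not $2m$-thin have total second moment $\tO(d^{-m/2})$. In case (ii) some $\psi_j$ equals $\phi$, so $|R_j|=55$ in every term. Take $m=27$.

In case (iii) only $\Maj$ and $\phi\Maj$ occur. The term with all $R_j$ empty equals $\one\{S'=S\}$, because $\E[\phi\Maj]=1$. The function $\phi\Maj$ is even and $|S'\setminus S|$ is even, so $|\partial\Gamma|$ is always even. By \eqref{eq:pi}, the terms with $\partial\Gamma\ne\emptyset$ have total second moment $\tO(1/d)$.

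In each remaining term, some $R_j$ is nonempty and is determined by the other sets. For nonempty $R$ we have $\hat\psi_j(R)^2\le C/d$. This follows from symmetry if $R\ne[d]$, and from \eqref{eq:top} or evenness if $R=[d]$. These terms therefore contribute $O(1/d)$.

So the variance of $V$ given the lower layers has expectation $\tO(1/d)$. This variance depends on $(S,S')$ only through their sizes. By Markov's inequality it is at most $d^{-1+1/30}$ for all pairs, with probability $1-\tO(d^{-1/30})$. Take $m=2K+8$. By Lemma~\ref{lem:thin}(ii) with $q=\log^2d$, the nonconstant terms with only $2m$-thin sets then sum to $\tO(d^{-1/2+1/60})$ w.o.p. By Chebyshev's inequality, the other terms sum to at most $1/d$ for all $O(d^K)$ pairs, with probability $1-O(1/d)$.
\end{proof}

\subsection{Truncation}

A step from $S$ is \emph{kept} if $|S|\le K$, $|\partial\Gamma|\le K$, and all its sets are $2K$-thin. Let $\cK_\ell$ be the operator obtained by restricting \eqref{eq:step} to kept steps. Split it as $\cK_\ell=\cK_\ell^{\rm tree}+\cK_\ell^{\rm rest}$, where tree steps are those with pairwise disjoint $R_i$. Define
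\[
A^L=d^{-1/2}\sum_ia_i\chi_{\{i\}},\qquad A^{k-1}=\cK_kA^k ,
\]
and write $A^k(S)$ for the coefficient of $\chi_S$. For odd $b,b'\le K$, let $P(b,b')$ be the probability that a step from a set of size $b$ is kept and ends at size $b'$. Split $P=P^{\rm tree}+P^{\rm rest}$ in the same way. We claim that for $s\le L$,
\begin{equation}\label{eq:P}
P^{\rm rest}(b,b')\le C/d,\qquad P^s(b,b')\le C\lambda^s,\qquad P^s(1,3)\ge c\lambda^s\ \text{ if }s\ge1 .
\end{equation}
For the first bound, a set of size at least $d-2K$ is drawn with probability $O(1/d)$ by \eqref{eq:top}, and two random sets of bounded size intersect with probability $O(1/d)$. For the second, $P^{\rm tree}$ is upper triangular with $P^{\rm tree}(b,b)\le\mu_1^{2b}$. Choose a constant $\beta\in(0,1)$ with $\mu_1^6+K\beta^2\le\mu_1^2$. The row vector $z=(\beta^{-b})_b$ then satisfies $zP\le(\mu_1^2+C/d)z$ entrywise, and we iterate. For the third, $P^s(1,3)\ge\mu_1^{2(s-1)}P(1,3)$.

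\begin{lemma}\label{lem:trunc}
For $|S|=7$ let $\mathcal E_S=\E_{x,y}[yH^{\ell-1}_S]-\sum_{S'\supseteq S}A^{\ell-1}(S')V(S',S)$, with $V$ taken at layer $\ell-1$. With probability $1-O(1/d)$, we have $\sum_S\mathcal E_S^2\le d^{-4}\delta^2$.
\end{lemma}
\begin{proof}
Let $G=\cM_\ell\cdots\cM_LA^L$, so that $\E_{x,y}[yH_S^{\ell-1}]=\sum_{S'}\hat G(S')V(S',S)$. The matrix $V$ is independent of $G$. By orthogonality of trails,
\[
\E\mathcal E_S^2=\E\big[V(S_{t+1},S)^2;\ \text{some step is discarded, or }S\not\subseteq S_{t+1}\big],
\]
where the chain starts from a uniform singleton and is independent of $V$. Trails with no discarded step contribute $\tO(d^{-13.5})\lambda^t$, by \eqref{eq:P} and Lemma~\ref{lem:instr}(ii).

Let $\rho=d^{-1/4}$, and suppose step $s$ is the first to be discarded. If $|S_s|>K$, then $\rho^{|S_s|}\le d^{-K/8}\Psi_{\sqrt\rho}(S_s)$, which has mean at most $Cd^{-K/8}\lambda^s$ by Lemma~\ref{lem:drift}. Otherwise $|S_{s-1}|,|S_s|\le K$ and some set is not $2K$-thin. By Lemmas~\ref{lem:drift} and~\ref{lem:thin}(i), this has probability at most $C\rho^{-K}\lambda^s\cdot d^{-K}$. Applying Lemma~\ref{lem:drift} to the remaining steps and summing over $s$ gives
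\[
\E\big[\rho^{|S_{t+1}|};\ \text{some step is discarded}\big]\le CLd^{-K/8}\lambda^t .
\]
By Lemma~\ref{lem:instr}(i),
$\E\sum_S\mathcal E_S^2\le d^7\big(\tO(d^{-13.5})+CLd^{7/4-K/8}\big)\lambda^t\le d^{-5}\delta^2$. Apply Markov's inequality.
\end{proof}

\subsection{Self-averaging through the Layers}

Let $\Lambda$ be a linear map from the span of $\{\chi_S:|S|\le K\text{ odd}\}$ to matrices of size $d^{O(1)}$. Define
\[
\Phi_0(X)=\|X\|_F^2,\quad\Phi_1(X)=XX^\top,\quad\Phi_2(X)=X^\top X,\quad\Phi_3(X)=X\otimes X,
\]
and $N_{r,b}(\Lambda)=\avg_{|S|=b}\Phi_r(\Lambda\chi_S)$. Call $\Lambda$ \emph{$\nu$-spread} if $N_{0,b}\le\nu$ and $\|N_{r,b}\|_F\le d^{-1/3}\nu$ for all $b$ and $r=1,2,3$.

\begin{lemma}[Self-averaging]\label{lem:avg}
Let $\Lambda$ be independent of $W^{\ell+1},\dots,W^L,a$, with $\max_bN_{0,b}(\Lambda)\le\nu$. Here $\ell=0$ is allowed in (i) and (ii). The following hold w.o.p.
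\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|\Lambda A^\ell\|_F^2\le\tO(\lambda^t\nu)$.
\item If $\Lambda$ is $\nu$-spread, then $\|\Lambda A^\ell\|^2\le\tO(d^{-1/3})\lambda^t\nu$ and
\[
\|\Lambda A^\ell\|_F^2=\sum_bP^t(1,b)N_{0,b}(\Lambda)\pm\tO(d^{-1/3})\lambda^t\nu\le C\lambda^t\nu .
\]
\item If $\Lambda$ is deterministic and $\nu$-spread, then $\Lambda\cK_\ell^{\rm tree}$ is $C\nu$-spread and $\Lambda\cK_\ell^{\rm rest}$ is $(C\nu/d)$-spread.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{One layer.} Let $\cK^\circ$ be $\cK_k$, $\cK_k^{\rm tree}$ or $\cK_k^{\rm rest}$, with corresponding matrix $P^\circ$. Condition on a map $\Lambda'$ independent of $W^k$. The matrix $Y_S=\Lambda'\cK^\circ\chi_S$ is a symmetric function of the rows indexed by $S$, so $N_{r,b}(\Lambda'\cK^\circ)$ is a U-statistic of order $b$. Each $\Phi_r$ is quadratic, the monomials $\omega^\Gamma$ are orthonormal, and the families of steps are invariant under column permutations. Hence
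\[
\E\Phi_r(Y_S)=\sum_{b'}P^\circ(b,b')N_{r,b'}(\Lambda').
\]
Moreover $\|\Phi_r(Y_S)\|_F\le\|Y_S\|_F^2$, whose $L^q$ norm is at most $Cq^C\E\|Y_S\|_F^2$ by Lemma~\ref{lem:thin}(ii). By \ref{ustat} with $q=\log^2d$, w.o.p.
\begin{equation}\label{eq:onestep}
\Big\|N_{r,b}(\Lambda'\cK^\circ)-\sum_{b'}P^\circ(b,b')N_{r,b'}(\Lambda')\Big\|_F\le\tO(d^{-1/2})\sum_{b'}P^\circ(b,b')N_{0,b'}(\Lambda').
\end{equation}
With \eqref{eq:P}, this proves (iii).

\emph{Many layers.} Let $\Lambda_s=\Lambda\cK_{\ell+1}\cdots\cK_{\ell+s}$, $N_r^s=(N_{r,b}(\Lambda_s))_b$ and $\nu_s=\max_bN^s_{0,b}$. Unrolling \eqref{eq:onestep} and using \eqref{eq:P} gives
\[
\max_b\big\|(N_r^s-P^sN_r^0)_b\big\|_F\le\tO(d^{-1/2})\sum_{j<s}\lambda^{s-j}\nu_j .
\]
Since $\tO(Ld^{-1/2})=o(d^{-1/3})$, induction with $r=0$ shows that $\nu_s\le C\lambda^s\nu$ for all $s\le t$, with a single constant $C$. The right side is therefore $o(d^{-1/3})\lambda^s\nu$. If $\Lambda$ is spread, it follows that $\|N_{r,1}^t\|_F\le Cd^{-1/3}\lambda^t\nu$ for $r=1,2,3$.

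\emph{The readout.} We have $\Lambda A^\ell=\sum_ia_iX_i$ with $X_i=d^{-1/2}\Lambda_t\chi_{\{i\}}$ independent of $a$. The two variance matrices in \ref{tropp} are $N_{1,1}^t$ and $N_{2,1}^t$. The Gram matrix of the $X_i$ has trace $N_{0,1}^t$ and Frobenius norm $\|N_{3,1}^t\|_F\le N^t_{0,1}$. Claims (i) and (ii) follow from \ref{hw} and \ref{tropp}.
\end{proof}

We check spreadness by the following criterion. Suppose rows and columns are labelled by tuples over $[d]$. Call $\Lambda$ \emph{local at $j$ with bound $\beta$} if
\begin{itemize}[leftmargin=*]
\item $\|\Lambda\chi_S\|_F\le\beta\,\one\{j\in S\}$, and
\item the label of each nonzero row or column of $\Lambda\chi_S$ has all its entries in $S$ and some entry different from $j$.
\end{itemize}
\emph{Such a map is $(C\beta^2/d)$-spread.} Indeed, $N_{0,b}\le K\beta^2/d$. For $r\ge1$, the inner product $\langle\Phi_r(\Lambda\chi_S),\Phi_r(\Lambda\chi_{S'})\rangle$ is at most $\beta^4$, and it vanishes unless $S\cap S'$ contains $j$ and another element. For independent uniform $S,S'$ this has probability $O(d^{-3})$. Thus $\|N_{r,b}\|_F\le C\beta^2d^{-3/2}$.

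\subsection{Structure of the Moment Tensor}

Write $W=W^\ell$, $A=A^\ell$ and $c_i=A(\{i\})$. Define a symmetric tensor $\cB\in(\R^d)^{\otimes7}$ as follows. If the distinct values in $(i_1,\dots,i_7)$ form the set $S$ and all their multiplicities $m_i$ are odd, then
\[
\cB_{i_1\dots i_7}=A(S)\prod_{i\in S}\mu_{m_i}.
\]
All other entries are zero. Note that $\cB$ is independent of $W$.

In this subsection $T$ denotes the empirical tensor of either partition. Let $W_p$ consist of the columns of $W$ in $I_p$, and put
\[
\cT=\cB(W_1\,\cdot\,,\dots,W_7\,\cdot\,),\qquad E=T-\cT .
\]
A tree step ending in $\{j_1,\dots,j_7\}$ is an assignment $p\mapsto i_p$ whose nonempty fibers are odd. Hence $\cT_{j_1\dots j_7}=(\cK_\ell^{\rm tree}A)(\{j_1,\dots,j_7\})$. For $j\in I_m$, we write $\cT(e_j)$ for the slice at $j$ in mode $m$.

\begin{proposition}\label{prop:structure}
W.o.p., $\max_j\|\cT(e_j)\|_\flat\le\tO(d^{-1/6})\delta$. With probability $1-\tO(d^{-1/30})$,
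\begin{equation}\label{eq:E}
\max_j\|E(e_j)\|_\flat\le\varepsilon\delta/\sqrt d,\qquad\|E\|_\flat\le\varepsilon\delta .
\end{equation}
\end{proposition}
\begin{proof}
By the definition of $\mathcal E_S$,
\[
\E_{x,y}[yH_S^{\ell-1}]=(\cK_\ell^{\rm tree}A)(S)+(\cK_\ell^{\rm rest}A)(S)+\sum_{S'\supseteq S}A^{\ell-1}(S')\big(V(S',S)-\one\{S'=S\}\big)+\mathcal E_S .
\]
Fix $j$ and a flattening of the slice at $j$. The map that extracts this matrix from the coefficients of a polynomial is local at $j$ with bound $1$. By Lemma~\ref{lem:avg}(iii) and (ii), the first two terms give matrices of norm $\tO(d^{-1/6})\delta$ and $\tO(d^{-2/3})\delta$, respectively.

The third term is a linear image of $A^{\ell-1}$ under a map that depends only on the lower layers. On the event of Lemma~\ref{lem:instr}(iii), this map is local at $j$ with bound $Cd^{-0.48}$. By Lemma~\ref{lem:avg}(ii) at layer $\ell-1$, the resulting matrix has norm $\tO(d^{-0.48-1/6})\delta=o(\varepsilon\delta/\sqrt d)$. The fourth term is bounded by Lemma~\ref{lem:trunc}.

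For the sampling error, $|H_j|\le Cd^{D/2}$ and $\E y^2\le d+\varsigma^2$. By Chebyshev's inequality and the choice of $n$, all empirical means are within $d^{-6}\delta$ of their expectations, with probability $1-O(1/d)$. This proves the first bound in \eqref{eq:E}. The second follows from $\|E(u_p)\|_F^2=\sum_{j\in I_m}\|E(u_p,e_j)\|_F^2$, for any $m\ne p$.
\end{proof}

\subsection{The Tensor near a True Neuron}

Fix a neuron $i$. Let $w_p$ be the restriction of row $i$ to $I_p$, scaled to unit length, and put $\theta=|c_i|+\delta$. Then
\[
v_p:=W_pw_p=\gamma_pe_i+\xi_p,\qquad\gamma_p=\sqrt{|I_p|/d},\qquad\xi_p\perp e_i .
\]
Given row $i$, the coordinates other than $i$ of the vectors $\sqrt d\,\xi_p$ are independent, centered and $C$-subgaussian, with unit variance. They are also independent of $\cB$.

\begin{lemma}\label{lem:local}
W.o.p., $\|\cB\|_F\le C\sqrt d\,\delta$, and for every $i$ we have $\theta\le\tO(\delta)$ and
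\begin{equation}\label{eq:B}
\|\cB(v_p)\|_F\le C\theta,\qquad\|\cB(v_p,v_q,v)\|_F\le\varepsilon\delta\|v\|\quad\text{for }p\ne q\text{ and all }v\perp e_i .
\end{equation}
If \eqref{eq:E} also holds, then for a constant $C_0$ depending only on the block proportions, and for distinct modes $p,q,m$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\|T(w_p)\|_F\le C_0\theta$;
\item $\|T(w_p,w_q,z_m)\|_F\le C_0\varepsilon\theta$ for every unit vector $z_m\perp w_m$;
\item $\|T(w_N)\|_F\ge\theta/C_0$ for every set $N$ of five modes.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The upper layers.} Lemma~\ref{lem:avg}(i) gives $|c_i|\le\tO(\delta)$. The map $A\mapsto\operatorname{diag}(c)$ is $1$-spread, so $\|c\|^2\le Cd\delta^2$.

Next, flatten $\cB(e_i)$ along one mode and delete row $i$. As a function of $A$, this matrix is local at $i$ with bound $C$. Indeed, an odd set containing $i$ and the row label has a third element, which must appear in the column label. By symmetry of $\cB$, every entry of $\cB(e_i)$ except $\cB_{i\dots i}=\mu_7c_i$ appears in this matrix after permuting modes. Lemma~\ref{lem:avg}(ii) therefore gives
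\begin{equation}\label{eq:Bi}
\|\cB(e_i)\|_F\le C\theta,\qquad\|\cB(e_i,v)\|_F\le\tO(d^{-1/6})\delta\|v\|\quad\text{for }v\perp e_i .
\end{equation}
Summing squares over $i$ yields $\|\cB\|_F\le C\sqrt d\,\delta$ and $\|\cB\|_\flat\le\tO(d^{1/3})\delta$.

The matrix $Y=\cB(e_i^{\otimes5})$ has entry $\mu_7c_i$ at $(i,i)$, and entries $\mu_5\mu_1^2A(\{i,i',i''\})$ at $(i',i'')$ for distinct $i,i',i''$. The latter entries form a map that is local at $i$, with $N_{0,3}\ge c/d$. If $t\ge1$, their Frobenius norm is at least $c\delta$ by Lemma~\ref{lem:avg}(ii) and \eqref{eq:P}. If $t=0$, then $|c_i|=\delta$. In both cases $\|Y\|_F\ge c\theta$.

\emph{The current layer.} Condition on $\cB$. By \ref{hw},
\[
\|\cB(\xi_p)\|_F^2\le d^{-1}\big(\|\cB\|_F^2+\tO(\|\cB\|_\flat\|\cB\|_F)\big)\le C\delta^2,
\]
which gives the first bound in \eqref{eq:B}. Also by \ref{hw}, each contraction with an independent $\xi_p$ multiplies a Frobenius norm by at most $\tO(d^{-1/2})$. Expand $\cB(v_N)$ for $|N|\ge2$. Apart from the leading term, each term contains either $e_i$ and at least one $\xi_p$, or at least two $\xi_p$. Hence
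\begin{equation}\label{eq:lead}
\Big\|\cB(v_N)-\Big(\prod_{p\in N}\gamma_p\Big)\cB(e_i^{\otimes|N|})\Big\|_F\le\tO(d^{-1/2})\delta .
\end{equation}
With \eqref{eq:Bi}, this gives the second bound in \eqref{eq:B}.

Claims (a) and (b) follow from \eqref{eq:B}, \eqref{eq:E} and $\|W\|\le C$, because $z_m\perp w_m$ implies $W_mz_m\perp e_i$. For (c), let $p,q$ be the modes outside $N$. Two applications of \ref{hw} give $\|W_p^\top YW_q\|_F=(1+o(1))\gamma_p\gamma_q\|Y\|_F$. Combine this with \eqref{eq:lead} and \eqref{eq:E}.
\end{proof}

\subsection{Search and Refinement}

Here we use the balanced partition and work on the events of Proposition~\ref{prop:structure} and Lemma~\ref{lem:local}. The constants do not depend on $\gamma$.

\begin{lemma}\label{lem:search}
For any fixed $\eta_0>0$, if \textsc{Search} uses a sufficiently large polynomial number of draws, then w.o.p.\ it returns, for every neuron, a tuple with $\max_m\|u_m-w_m\|\le\eta_0$.
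\end{lemma}
\begin{proof}
Fix the neuron and the mode $m$, and let $\eta_1$ be a small constant. One of the thresholds satisfies $C_0\theta/\eta_1\le\sigma\le2C_0\theta/\eta_1$. For this threshold, (a) gives $\|w_m-\Pi_mw_m\|\le\eta_1$, and likewise for mode $p$.

Let $N$ consist of three modes other than $m,p$. Let $\alpha=\|T(w_N,w_m,w_p)\|_F$, and define the unit tensor $g_0=w_N\otimes T(w_N,w_m,w_p)/\alpha$. By (c), $\alpha\ge\theta/C_0$. By (b), $\|T(g_0)-\alpha w_mw_p^\top\|\le C\varepsilon\theta$. Thus
\[
\|\Pi_mT(g_0)\Pi_p-\alpha w_mw_p^\top\|\le3\eta_1\alpha .
\]
Write $g=zg_0+g^\perp$, where $z\sim\mathcal N(0,1)$ is independent of $g^\perp$. The matrix $\Pi_mT(g^\perp)\Pi_p$ is a Gaussian series. By the definition of the projections, both of its variance matrices have norm at most $\sigma^2$. By \ref{tropp}, its norm is at most $C\sigma\sqrt{\log d}$ with probability at least $1/2$.

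Independently, $z\ge2CC_0^2\eta_1^{-2}\sqrt{\log d}$ with probability $d^{-O(1)}$. When both events occur, $\Pi_mT(g)\Pi_p/(z\alpha)$ is within $4\eta_1$ of $w_mw_p^\top$ in operator norm. Its top left singular vector is then within $C\eta_1\le\eta_0$ of $\pm w_m$. Repetition completes the proof.
\end{proof}

For a mode $m$, let $\cU$ be $\cB$ with $W_p$ applied in every mode $p\ne m$, and with mode $m$ left indexed by neurons. Then
\begin{equation}\label{eq:U}
\cT(e_j)=\sum_{i'}W_{i'j}\,\cU(e_{i'})\quad(j\in I_m),\qquad\text{and $\cU$ is independent of $W_m$.}
\end{equation}

\begin{lemma}\label{lem:refine}
There is an absolute constant $\eta_0>0$ such that, w.o.p., the following holds for every neuron $i$ and all unit vectors with $\max_m\|u_m-w_m\|\le\eta_0$. The call \textsc{Refine}$(u)$ returns $\omega_i^\ell$, and \textsc{Refine}$(-u)$ returns $-\omega_i^\ell$.
\end{lemma}
\begin{proof}
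The subroutine is odd in $u$, so it suffices to treat $u$.

\emph{The loop.} Suppose $\Delta_q=u_q-w_q$ has norm at most $\eta$ for all $q$. Since $w_p$ is feasible in the minimization, (a) gives $\|T(z_p)\|_F\le C_0\theta$. Also $\|z_p-w_p\|\le2\eta$. Let $X=T(z_p,u_{M\setminus\{p\}})_{(m)}$, and expand its three factors $u_q=w_q+\Delta_q$. Terms with at least two factors $\Delta_q$ have norm at most $C_0\eta^2\theta$. The other terms have two factors $w_q$, so (b) applies to them. Thus
\[
\|(I-w_mw_m^\top)X\|\le C(\eta^2+\varepsilon)\theta .
\]
By (c), and by (a) in mode $m$, we have $\|w_m^\top X\|\ge\theta/C_0-C\eta\theta\ge\theta/(2C_0)$. The new $u_m$ is therefore within $C(\eta^2+\varepsilon)$ of $w_m$. This is at most $\eta/2$ when $d^{-1/8}<\eta\le\eta_0$ and $\eta_0$ is small. The loop ends with $\|\Delta_q\|\le\eta:=d^{-1/8}$ for all $q$.

\emph{The rounding.} Fix $m$. By \eqref{eq:B} and \eqref{eq:E},
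\[
\|T(w_M,w_m)-\gamma_m\,\cU(w_M,e_i)\|_F\le C\varepsilon\delta .
\]
So (c) gives $\alpha:=\|\cU(w_M,e_i)\|_F\ge c\theta$. Put $Z^*=\cU(w_M,e_i)/\alpha$ and $v^*=\cU(w_M,Z^*)\in\R^d$. Then $v^*_i=\alpha$, and \eqref{eq:B} gives $\|v^*-\alpha e_i\|\le C\varepsilon\delta$. Both $v^*$ and $\cU(w_q)$, for $q\in M$, are independent of $W_m$. By \eqref{eq:U}, \eqref{eq:B} and \ref{hw}, w.o.p.\ for all $j\in I_m$,
\begin{equation}\label{eq:entry}
|\cT(w_M,Z^*,e_j)-\alpha W_{ij}|\le\tO(\varepsilon\delta/\sqrt d),\qquad\|\cT(w_q,e_j)\|_F\le\tO(\theta/\sqrt d).
\end{equation}
These events do not involve $u$.

Now expand $T(u_M,u_m)-T(w_M,w_m)$. Terms containing some $w_q$ have norm $O(\eta\theta)$ by (a). The remaining term has norm at most $\eta^5\|T\|_\flat\le C\eta^5\sqrt d\,\delta=C\eta\delta$. Hence the matrix $Z$ in \eqref{eq:r} satisfies $\|Z-Z^*\|_F\le C\eta$.

Similarly, expand $\cT(u_M,Z,e_j)-\cT(w_M,Z^*,e_j)$. Terms containing some $w_q$ are $\tO(\eta\theta/\sqrt d)$ by \eqref{eq:entry}. The remaining term is at most $\eta^4\|\cT(e_j)\|_\flat\le\tO(d^{-2/3})\delta$. Adding the error \eqref{eq:E}, we obtain
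\[
r_m(T,u)_j=\alpha W_{ij}\pm\tO(\eta\theta/\sqrt d).
\]
Since $|\alpha W_{ij}|\ge c\theta/\sqrt d$, every sign is correct.
\end{proof}

\subsection{Verification}

\begin{lemma}\label{lem:verify}
If $\gamma$ is a sufficiently small constant, the following holds with probability $1-\tO(d^{-1/30})$. \textsc{Verify} accepts every $\omega_i^\ell$. Moreover, every sign vector it accepts differs from some $\pm\omega^\ell_i$ in at most $7\gamma d$ coordinates.
\end{lemma}
\begin{proof}
We use the unbalanced partition, with $m=7$ and $J=I_7$. For a true row, (c) gives $\langle r,w_7\rangle\ge\theta/C_0$, and (b) bounds the component of $r$ orthogonal to $w_7$ by $C_0\varepsilon\theta$. So the row is accepted.

\emph{A uniform law.} Let $\mathcal V\subset\R^d$ be the set of vectors $\cU(u_1,Y)$, where $u_1$ is a unit vector and $Y$ is a unit tensor on modes $2,\dots,6$. The columns $z^j=\sqrt d\,We_j$, $j\in J$, are independent uniform sign vectors, independent of $\mathcal V$. By \eqref{eq:U} and Proposition~\ref{prop:structure}, w.o.p.
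\[
\sup_{v\in\mathcal V}|\langle z^j,v\rangle|\le\sqrt d\,\|\cT(e_j)\|_\flat\le\tO(d^{1/3})\delta .
\]
Given $\mathcal V$, the left side is a seminorm of $z^j$. By Kahane's inequality \cite[Ch.~4]{LT91}, its second moment is at most a constant times its squared mean. By the Paley--Zygmund inequality it therefore exceeds half its mean with constant probability. Consequently, w.o.p.\ over $\mathcal V$,
\[
\mathfrak R:=\E_z\sup_{v\in\mathcal V}|\langle z,v\rangle|\le\tO(d^{1/3})\delta .
\]
For $s>0$ the function $F_s(x)=\big||x|-s\big|$ is $1$-Lipschitz. Symmetrization and contraction \cite[Ch.~4, 6]{LT91} give, conditionally on $\mathcal V$,
\[
\E\sup_{v\in\mathcal V}\Big|\avg_{j\in J}F_s(\langle z^j,v\rangle)-\E_zF_s(\langle z,v\rangle)\Big|
\le\frac C{|J|}\,\E\sup_{v\in\mathcal V}\Big|\Big\langle\sum_{j\in J}z^j,v\Big\rangle\Big|
\le C\sqrt{\frac{\log d}d}\;\mathfrak R .
\]
The last step is the contraction principle, applied to a vector with independent symmetric coordinates whose expected maximum modulus is $O(\sqrt{d\log d})$. Take a geometric grid of ratio $1+\gamma$ covering $[\delta/\log d,\,d\delta]$. By Markov's inequality, with probability $1-\tO(d^{-1/6})$, the supremum on the left is at most $\gamma s$ for every $s$ in the grid.

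\emph{Accepted vectors.} In the rest of the proof, constants do not depend on $\gamma$. Suppose $u$ is accepted. By \eqref{eq:E} there is $v\in\mathcal V$ with $\|r-W_7^\top v\|\le\varepsilon\delta$. Hence
\begin{equation}\label{eq:acc}
\big\|W_7^\top v-\|r\|u_7\big\|\le2\gamma\|r\| .
\end{equation}
Every coordinate of $\sqrt d\,\|r\|u_7$ has modulus $s'=\|r\|\sqrt{d/|J|}$, which lies in the range of the grid. By Cauchy--Schwarz, $\avg_jF_{s'}(\langle z^j,v\rangle)\le2\gamma s'$. Let $s$ be the grid point just above $s'$ and put $X=\langle z,v\rangle$. The uniform law gives $\E\big||X|-s\big|\le4\gamma s$.

Let $\Theta=X^2-s^2$. By Cauchy--Schwarz,
\[
\big(\E|\Theta|^{1/2}\big)^2\le\E\big||X|-s\big|\cdot\E(|X|+s)\le C\gamma s^2 .
\]
Since $\Theta$ has degree two, \ref{bonami} and H\"older's inequality give $\|\Theta\|_{L^2}\le C\gamma s^2$. On the other hand,
\[
\E\Theta^2=(\|v\|^2-s^2)^2+2\Big(\|v\|^4-\sum_{i'}v_{i'}^4\Big)\ge(\|v\|^2-s^2)^2+2\|v\|^2\,\|v-v_ie_i\|^2,
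\]
where $v_i$ is a coordinate of largest modulus. Therefore $\|v-v_ie_i\|\le C\gamma s$. By \eqref{eq:acc} and $\|W\|\le C$, the unit vector $u_7$ is within $C\gamma$ of the corresponding normalized block of $\pm\omega_i^\ell$. The two sign vectors differ in at most $C\gamma^2d\le\gamma d$ coordinates of $J$, and at most $6\gamma d$ coordinates lie outside $J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\eta_0$ from Lemma~\ref{lem:refine}. Choose $\gamma$ small enough for Lemma~\ref{lem:verify}, and so small that changing $7\gamma d$ signs moves each normalized block of the balanced partition by at most $\eta_0$.

Suppose the layers below $\ell$ have been recovered. By Lemmas~\ref{lem:search} and~\ref{lem:refine}, the first list contains every row of $\sqrt d\,W^\ell$. By Lemma~\ref{lem:verify}, all these rows are accepted, and every accepted vector is close enough to a signed row for Lemma~\ref{lem:refine} to apply. The second list thus contains all rows, up to sign, and nothing else. The rows are distinct up to sign w.o.p., so round $\ell$ returns $W^\ell$ in normal form. All events were defined in terms of the true lower layers, so the same examples can be used in every round.

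For the readout, $\E_{x,y}[yH_i^L]=d^{-1/2}\sum_{i'}a_{i'}V(\{i'\},\{i\})$. By Lemma~\ref{lem:instr}(ii), (iii) and Markov's inequality, this equals $d^{-1/2}(a_i+o(1))$ for all $i$, with probability $1-\tO(d^{-1/30})$. The sampling error is negligible as before.

The total failure probability is $\tO(Ld^{-1/30})=o(1)$. Each round takes time $n\,d^{O(1)}$ to form the moments and time $d^{O(1)}$ to process them. \qed

\section{Proof of SQ Lower Bound}\label{app:sq}

Averaging each query over the label noise reduces to $\varsigma=0$. For each of the $d+1$ possible values $y$, let $F_y(x)=\one\{f_*(x)=y\}$. Then
\[
\E_x\psi(x,f_*(x))=\sum_y\hat\psi_y(\emptyset)\hat F_y(\emptyset)+\Delta_\psi,\qquad\Delta_\psi=\sum_{S\ne\emptyset}\sum_y\hat\psi_y(S)\hat F_y(S),
\]
where $\psi_y=\psi(\cdot,y)$. The oracle returns the first sum if $|\Delta_\psi|\le\tau$, and the exact expectation otherwise.

Consider the idealized run in which the first sum is always returned. Its queries and output depend only on the learner's randomness and on the law of $f_*(x)$. Composing $f_*$ with a uniform signed permutation of the input preserves this law, and also preserves the distribution of the network. Averaging over the signs makes different $S$ orthogonal, and averaging over the permutation makes each $S$ uniform given its size. By Cauchy--Schwarz in $y$ and $\sum_{S,y}\hat\psi_y(S)^2\le d+1$, each query of the idealized run satisfies
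\[
\E\Delta_\psi^2\le(d+1)\,\Xi,\qquad\Xi=\E\sum_{S\ne\emptyset}\binom d{|S|}^{-1}\sum_y\hat F_y(S)^2 .
\]
Write $F_y=\cM_1\cdots\cM_L\varphi_y$, where $\varphi_y=\one\{A^L=y\}$. We have $\sum_{S,y}\hat\varphi_y(S)^2=1$. By orthogonality of trails,
\[
\Xi=\E\Big[\one\{S_L\ne\emptyset\}\binom d{|S_L|}^{-1}\Big]
\]
for the chain started from some probability distribution.

Let $\rho=d^{-1/4}$. The bound $\binom db\ge(d/b)^b$ and symmetry give $\binom db^{-1}\le\rho^b+\rho^{d-b}+\zeta$ for all $b$. Apply the first part of Lemma~\ref{lem:drift} to $\rho^{|S_L|}$. For $\rho^{d-|S_L|}$, apply the second part to the last step and the first part to the earlier steps. This gives
\[
\Xi\le2\lambda^L\rho+2\lambda^{L-1}\rho+4\zeta\le Cd^{-1/4}\lambda^L .
\]
Thus $\E\Delta_\psi^2\le d\lambda^L$. By Chebyshev's inequality and a union bound, the real run coincides with the idealized run except with probability $Qd\lambda^L/\tau^2$.

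Let $g$ be the output of the idealized run, scaled to unit $L^2$ norm, or zero if the output is zero. The function $f_*$ is odd, so it has mean zero. The same averaging, with the chain started from a singleton, gives $\E\langle f_*,g\rangle^2\le Cd^{-1/4}\lambda^L$. Hence, with probability $1-o(1)$, the idealized output satisfies
\[
\|\hat f-f_*\|_{L^2}^2\ge\|f_*\|_{L^2}^2-\langle f_*,g\rangle^2\ge\|f_*\|_{L^2}^2-o(1).
\]
Finally, averaging over $a$ gives $\E\|f_*\|_{L^2}^2=1$ and $\E\|f_*\|_{L^2}^4\le1+2\E(\bar s^L)^2$, which is $1+\tO(1/d)$ by Lemma~\ref{lem:overlap}. So $\|f_*\|_{L^2}^2=1+o(1)$ with probability $1-o(1)$. This proves Theorem~\ref{thm:sq}. \qed

\end{document}
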